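# Optimal Voting Beyond Finite Variance: Near-Tight Bounds for Positive Power Means and a Tail Threshold for Negative Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting rule can be judged by its relative loss: the share it forfeits of the expected welfare that the best ordinal rule gains over a random choice. For independent voters with a common neutral utility distribution, Armstrong and Mattei show that a positional scoring rule (PSR) has vanishing relative loss for power mean welfare with finite exponent $p$. Their theorem needs finite variance and a higher moment, fixes the distribution and the number $m$ of alternatives, and gives no rate. In the same model we prove that, for each finite $p>0$ and every distribution with finite mean, an explicit PSR has relative loss at most $C_p\,m\log^3m/n$ with $n$ voters. For $p\ne1$, $m\ge4$ and $n$ above a constant multiple of $m\log^3m$, no choice of PSR improves this guarantee by more than a factor $O(\log^4m)$. For finite $p<0$ and finite expected welfare, the loss vanishes whenever a utility is below $x$ with probability $o(1/\log(1/x))$. With $O$ in place of $o$ and $m\ge3$, all PSRs can fail. When utilities are also i.i.d. across alternatives, we give a fixed asymptotically optimal score vector for every $p\in[-\infty,\infty]$ and every continuous distribution with finite expected welfare.

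## 1 Introduction

A voting rule sees rankings, while the quality of its decision depends on the utilities behind them. If the distribution of utilities is known, the best rule elects the alternative with the highest expected welfare given the rankings. For utilitarian welfare this rule is a PSR [1, 3]. For most other power means it has no simple description, so it is natural to ask how much is lost by using a PSR anyway.

Armstrong and Mattei [2] answer this question in the limit. They score each position by the expected Box-Cox transform of the utility in that position, and prove that the resulting rule is asymptotically optimal. Their proof linearizes welfare around a sample mean, and assumes that the transformed utilities have finite variance. This leaves out standard cases, including uniform utilities with $p\le-1/2$. It also leaves open how many voters are needed, and whether that number depends on the distribution.

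*Contribution.* We score each position by the expected welfare of an alternative that one voter places there. For finite $p>0$, our main theorem bounds the relative loss of this rule for all $n$, all $m$ and all neutral distributions with finite mean. A lower bound shows that the order $m/n$ is correct up to logarithms of $m$ when $p\neq1$, $m\ge 4$ and $n$ is large enough. For finite $p<0$ we locate the tail weight at which PSRs can stop being asymptotically optimal. We also show that, given finite welfare, the vector of [2] is asymptotically optimal whenever it is defined. For i.i.d. utilities, plurality or veto is asymptotically optimal whenever it is not. Table 1 lists the results.

| Exponent | Further assumptions | Score vector | Relative loss |
|---|---|---|---|
| $0<p<\infty$ | none | $\mathbf v^{(n)}$ | $\le C_p\,m\log^3m/n$ |
| $0<p<\infty$, $p\ne1$ | worst distribution, $m\ge4$, $n\ge C_p'm\log^3m$ | any | $\ge c_p\,m/(n\log m)$ |
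| $-\infty<p<0$ | lower tail $o(1/\log(1/x))$ | $\mathbf v^{(n)}$ | $\to0$ |
| $-\infty<p<0$ | some distribution with lower tail $O(1/\log(1/x))$, $m\ge3$ | any | $\not\to0$ |
| finite $p$ | $\mathbf s^*(p)$ defined | fixed nonconstant $\mathbf s$ | $\to1-\operatorname{corr}(\mathbf s,\mathbf s^*(p))$ |
| any $p$ | $\mathbf s^*(p)$ undefined, i.i.d. utilities | plurality ($p>0$), veto ($p\le0$) | $\to0$ |

*Table 1: Our results. All rows assume A1, A2 and finite welfare (Section 3). Limits are for $n\to\infty$ with $m$ and the distribution fixed.*

## 2 Related Work

*Average Case Analysis.* Measuring a rule by its gain over a random choice goes back to Weber [13]. Apesteguia et al. [1] and Boutilier et al. [3] identify the optimal utilitarian PSR. Gonczarowski et al. [6] study a utilitarian rule that needs no knowledge of the distribution. Our rule does use the distribution, and it is the guarantee that is distribution-free. Kikuchi [10] expresses limiting welfare in weighted binary voting as a cosine, by a Gaussian argument like the one in our Lemma 5.

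*Optimization of Non-Utilitarian SW.* Apesteguia et al. [1] describe the optimal egalitarian and maximax rules for i.i.d. utilities, and relate them to scoring rules shifted towards veto and plurality. The closest work is [2]. Besides the theorem above, it gives an exactly optimal PSR for $p=0$. It also proves that veto and plurality are asymptotically optimal for $p=-\infty$ and $p=\infty$, for i.i.d. utilities with a positive continuous density at the relevant finite endpoint. The entries of $\mathbf v^{(n)}$ appear in [2] as a tool for studying randomized rules.

*Probabilistic Techniques.* We use the decomposition of Hoeffding [8], and the averaging over random subsets familiar from decoupling [4]. Our bound on near ties is an inequality of Littlewood–Offord type. It draws on the blocking idea of Peres [12] and on the use of an expected maximum by Kane [9]; see also [5, 11].

## 3 Model

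We use the model of [2]. There are $n$ voters and a set $A$ of $m\ge2$ alternatives. Voter $i$ has utility $u_i(a)>0$ for $a$ and ranks it in position $\sigma_i(a)$, with position 1 the best. The profile of rankings is $\boldsymbol\sigma$.

- **(A1)** The voters' utility vectors are independent draws from a distribution $D$ that is invariant under permutations of $A$.
- **(A1⁺)** All $nm$ utilities are i.i.d. with distribution function $F$.
- **(A2)** Each voter's utilities are almost surely distinct.

A1 and A2 are assumed throughout, and A1⁺ only where stated. We write $U$ for one voter's utility for a fixed alternative, and $U_{(1)}>\dots>U_{(m)}$ for her sorted utilities. By symmetry, her ranking is uniform and independent of her sorted utilities. Hence, given $\boldsymbol\sigma$, the $u_i(a)$ are independent across voters and distributed as $U_{(\sigma_i(a))}$.

### 3.1 Positional Scoring Rules

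For $\mathbf s\in\mathbb R^m$, the rule $f_{\mathbf s}$ elects a maximizer of $\sum_is_{\sigma_i(a)}$, with ties broken uniformly. Plurality is $(1,0,\dots,0)$ and veto is $(1,\dots,1,0)$. For nonconstant vectors, $\operatorname{corr}(\mathbf r,\mathbf s)$ is the correlation of $r_K$ and $s_K$ for a uniform position $K$.

### 3.2 Social Welfare

The power mean welfare of $a$ is $W(a)=(\frac1n\sum_iu_i(a)^p)^{1/p}$. For $p=0,-\infty,\infty$ it is the geometric mean, the minimum and the maximum. Let $\Phi_a=\mathbb E[W(a)\mid\boldsymbol\sigma]$ and $\bar\Phi=\mathbb EW(a)$. The best social choice function has expected welfare $\mathbb E\max_a\Phi_a$, and a random choice has $\bar\Phi$. To compare rules we need the following assumption.

- **(F)** $\mathbb EW(a)<\infty$ for all sufficiently large $n$.

For $p>0$ this is equivalent to $\mathbb EU<\infty$. For $p\le0$ it follows from $\mathbb EU<\infty$.

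**Definition 1 (Relative Loss).** The relative loss of a rule $f$ is
$$\rho_n(f)=\frac{\mathbb E\max_a\Phi_a-\mathbb E\Phi_{f(\boldsymbol\sigma)}}{\mathbb E\max_a\Phi_a-\bar\Phi}.$$
As in [2], $f$ is *asymptotically optimal* if $\rho_n(f)\to0$.

The denominator is positive because the $\Phi_a$ differ on unanimous profiles.

Let $\psi_p(t)=(t^p-1)/p$ and $\psi_0=\log$. The vector $s_k^*(p)=\mathbb E\psi_p(U_{(k)})$ is defined exactly when $p$ is finite and $\mathbb E|\psi_p(U)|<\infty$. Theorems 4.1 and 4.2 of [2] show that it is the unique asymptotically optimal fixed vector, up to positive affine maps, under the following assumption.

- **(A3)** $\mathbb E\psi_p(U)^2<\infty$, and $\mathbb EU^q<\infty$ for some $q>\max\{2,p\}$.

We never assume A3.

## 4 Optimal Deterministic Rules

We study the score vector
$$v_k^{(n)}=\mathbb E[W(a)\mid\sigma_1(a)=k],\qquad k=1,\dots,m.$$
It is nonincreasing, and it is finite whenever expected welfare is. All proofs are in Appendix A.

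**Theorem 1.** *For each $p\in(0,\infty)$ there is a constant $C_p$ such that, for all $m\ge2$, all $n\ge1$ and all $D$ with $\mathbb EU<\infty$,*
$$\rho_n(f_{\mathbf v^{(n)}})\le C_p\,\frac{m\log^3m}{n}.$$

The proof splits $\Phi_a$ into contributions from single voters, pairs of voters, and so on. The single-voter part is the score under $\mathbf v^{(n)}$. Up to logarithms, the pair part is smaller by a factor $\sqrt{m/n}$ and the rest by a factor $m/n$, for every $D$. The pair part changes the winner only in near ties, which gives a second factor $\sqrt{m/n}$.

For negative exponents, what matters is the probability of very small utilities.

**Theorem 2.** *Fix $m$, $D$ and $p\in(-\infty,0)$, and assume (F). If*
$$\Pr(U\le x)=o\big(1/\log(1/x)\big)\quad\text{as }x\to0,\tag{T}$$
*then $\rho_n(f_{\mathbf v^{(n)}})\to0$.*

Condition (T) holds whenever $\mathbb E|\log U|<\infty$. In comparison, A3 requires $\mathbb EU^{2p}<\infty$.

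### 4.1 The Shape of Optimality

We next consider vectors that do not depend on $n$.

**Theorem 3.** *Fix $m$, $D$ and $p\in[-\infty,\infty]$, and assume (F).*

*(a) If $\mathbf s^*(p)$ is defined, then every nonconstant $\mathbf s$ satisfies*
$$\lim_{n\to\infty}\rho_n(f_{\mathbf s})=1-\operatorname{corr}(\mathbf s,\mathbf s^*(p)).$$
*So $\mathbf s^*(p)$ is the unique asymptotically optimal fixed vector, up to positive affine maps.*

*(b) If $\mathbf s^*(p)$ is not defined and A1⁺ holds, then plurality is asymptotically optimal for $p>0$, and veto is asymptotically optimal for $p\le0$.*

**Remark 1 (Comparison with Prior Results).** A3 implies the hypotheses of (a), so (a) contains the optimality and uniqueness conclusions of [2] for finite $p$. Part (b) includes $p=\pm\infty$, with no assumption of a density or of bounded support. We do not claim uniqueness in (b).

### 4.2 Optimizing for Traditional Distributions

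Under A1⁺ and (F), Theorem 3 covers every exponent. The following distributions appear in the experiments of [2], which use numerical search where $\mathbf s^*(p)$ is undefined.

**Corollary 1 (Uniform and Exponential).** *For i.i.d. utilities that are uniform on $(0,1)$ or exponential, an asymptotically optimal vector is veto for $p\le-1$, $\mathbf s^*(p)$ for $-1<p<\infty$, and plurality for $p=\infty$.*

**Corollary 2 (Pareto).** *For i.i.d. Pareto utilities on $[1,\infty)$ with tail index 3, an asymptotically optimal vector is veto for $p=-\infty$, $\mathbf s^*(p)$ for $-\infty<p<3$, and plurality for $p\ge3$.*

Both follow by checking when $\mathbb E|\psi_p(U)|$ is finite. A3 holds only for $p>-1/2$ in the first case and $p<3/2$ in the second.

## 5 Limits of Scoring Rules

Both results in this section allow the score vector to be chosen with full knowledge of $n$, $p$ and $D$.

**Theorem 4.** *For each $p\in(0,\infty)\setminus\{1\}$ there are $c_p,C_p'>0$ with the following property. For all $m\ge4$ and $n\ge C_p'm\log^3m$ there is a distribution $D$, depending on $n$ and $m$, with $\mathbb EU<\infty$ and*
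$$\inf_{\mathbf s\in\mathbb R^m}\rho_n(f_{\mathbf s})\ge c_p\,\frac{m}{n\log m}.$$

For these $p$ and fixed $m\ge4$, the worst-case relative loss of the best PSR is therefore $\Theta(1/n)$. The exponent $p=1$ must be excluded, since a PSR is then exactly optimal [3].

**Theorem 5.** *For each $p\in(-\infty,0)$ and $m\ge3$ there is a distribution $D$ with utilities in $(0,1]$ and $\Pr(U\le x)=O(1/\log(1/x))$ such that*
$$\limsup_{n\to\infty}\ \inf_{\mathbf s\in\mathbb R^m}\rho_n(f_{\mathbf s})>0.$$

Thus $o$ cannot be weakened to $O$ in (T), and Theorem 1 does not extend to any finite negative exponent.

## 6 Discussion

For a fixed finite positive exponent, a PSR is nearly optimal once $n$ is large compared with $m\log^3m$, for every neutral distribution with finite mean. For finite negative exponents and finite welfare, a PSR is asymptotically optimal unless extremely small utilities are too common. Two directions remain open.

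*Logarithmic Factors.* Theorems 1 and 4 differ by a factor of order $\log^4m$. We do not know the exact order, nor the best dependence on $p$.

*Dependent Voters.* All our results use independence between voters. They do not cover the Euclidean models explored experimentally in [2].

## A Proofs of Theoretical Claims

Let $\ell=1+\log m$. On $\mathbb R^m$ we use $\langle x,y\rangle=\frac1m\sum_kx_ky_k$ and its norm $\|x\|$, so that $|x_k|\le\sqrt m\|x\|$. A vector is *centered* if its entries sum to zero. Define
$$L_a(x)=\sum_ix_{\sigma_i(a)},\qquad P_a(x)=\prod_i(1+x_{\sigma_i(a)}).$$
Omitting the subscript $a$ gives a vector indexed by $A$, and $|\cdot|_\infty$ is its largest absolute entry. In the general lemmas, $\Phi_a$ may be any function of $(\sigma_1(a),\dots,\sigma_n(a))$ that is the same for all $a$, with $\bar\Phi=\mathbb E\Phi_a$.

Let $X$ be a sum of independent centered terms bounded by $b$, with variance $V$. Then $\mathbb EX^4\le3V^2+b^2V$, and Bernstein's inequality gives $\Pr(X>t)\le\exp(-t^2/(2V+2bt/3))$. If $\mathbb EX^4\le KV^2$ and $V>0$, then the Hölder and Cauchy–Schwarz inequalities give
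$$\mathbb EX_+\ge\tfrac12\sqrt{V/K},\qquad\Pr(X>0)\ge1/(4K).\tag{1}$$

### A.1 Perturbations of a Scoring Rule

**Lemma 1.** *If $\mathbf s$ is nonincreasing and $\Phi_a$ is nonincreasing in each $\sigma_i(a)$, then $\mathbb E\Phi_{f_{\mathbf s}}\ge\bar\Phi$.*

*Proof.* Fix $a$ and condition on how each voter orders $A\setminus\{a\}$. The positions $\sigma_i(a)$ remain independent and uniform. Both $\Phi_a$ and the probability that $a$ wins are nonincreasing in these positions, so they are nonnegatively correlated by Harris's inequality [7]. Sum over $a$. ∎

**Lemma 2.** *Let $n\ge m\ell$.*

*(a) For centered $x^1,\dots,x^j$ and any set $T$ of voters, the $L^2$ norm of*
$$\max_a\Big|\sum_{i_1,\dots,i_j\in T\text{ distinct}}\ \prod_{l=1}^jx^l_{\sigma_{i_l}(a)}\Big|$$
*is at most $C_j(n\ell)^{j/2}\prod_l\|x^l\|$.*

*(b) Let $\zeta$ be centered with entries at least $-1$, and let $t\ge\sqrt{n\ell}\,\|\zeta\|$. For $J\ge2$, let $P_a^{\ge J}(\zeta)$ be the sum of the terms of degree at least $J$ in $P_a(\zeta)$. Then $\mathbb E|P^{\ge J}(\zeta)|_\infty$ is at most $C_Jt^J$ if $t\le1/4$, and at most $C_Jmt^{J-1}$ otherwise.*

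*Proof.* For centered $x$ let
$$B(x)=\max_a\Big(\Big|\sum_{i\in T}x_{\sigma_i(a)}\Big|+\Big(\sum_{i\in T}x^2_{\sigma_i(a)}\Big)^{1/2}\Big).$$
Take $\|x\|=1$ and $u\ge6$, and fix $a$. By Bernstein's inequality, the first term exceeds $u\sqrt{n\ell}$ with probability at most $2e^{-u\ell}$. Since $\mathbb E\exp(x^2_{\sigma_i(a)}/m)\le e^{2/m}$, the second does so with probability at most $e^{-(u^2\ell-2)n/m}\le e^{-u\ell}$. A union bound gives
$$\Pr\big(B(x)>2u\sqrt{n\ell}\,\|x\|\big)\le3e^{-u}\qquad(u\ge6).\tag{2}$$

(a) By inclusion–exclusion over partitions of $\{1,\dots,j\}$, the sum is a fixed linear combination of products, over the blocks $I$ of a partition, of $\sum_{i\in T}\prod_{l\in I}x^l_{\sigma_i(a)}$. Each such factor is at most $\prod_{l\in I}B(x^l)$ in absolute value. Apply (2) and Hölder's inequality.

(b) Let $T$ contain all voters, let $B=B(\zeta)$, and write $P_a(z\zeta)=\sum_je_jz^j$. For complex $z$ we have $|P_a(z\zeta)|\le\exp(|z|B+|z|^2B^2/2)$. Cauchy's estimate on $|z|=1/B$ gives $|e_j|\le e^{3/2}B^j$.

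It follows that $|P_a^{\ge J}|\le C_JB^Je^B$. For $B\le1/2$, sum over $j\ge J$. For $B>1/2$, subtract the terms with $j<J$ from $P_a\in[0,e^B]$. Now (2) gives the claim for $t\le1/4$. For $t>1/4$, use $\mathbb E\max_aP_a\le\sum_a\mathbb EP_a=m$ and $\mathbb EB^j\le C_jt^j$. ∎

Fix a centered $\mathbf s$ with $\|\mathbf s\|=1$. Let $L^{(r)}$ be the vector of scores from $r$ voters, and let $G_r=\mathbb E\max_aL_a^{(r)}$. By Jensen's inequality $G_r$ is nondecreasing. Let $\operatorname{gap}(z)$ be the difference between the two largest entries of $z$.

**Lemma 3 (Near ties).** *We have $G_b\ge0.3\sqrt b$ for $b\ge m$. For all $r\ge1$, $x\in\mathbb R^A$ and $t\ge0$,*
$$\Pr\big(\operatorname{gap}(x+L^{(r)})\le t\big)\le50(t+\sqrt m)\,G_r/r.$$

*Proof.* For $b\ge m$, a difference $L^{(b)}_{a'}-L^{(b)}_a$ has variance $V\ge2b$ and terms bounded by $2\sqrt m$. Its fourth moment is thus at most $5V^2$. By (1), its positive part has mean at least $0.3\sqrt b$. Applying this to the two largest entries of a fixed $z$ gives
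$$\mathbb E\max(z+L^{(b)})-\max z\ge\big(0.3\sqrt b-\operatorname{gap}(z)\big)_+.\tag{3}$$
The case $z=0$ is the first claim.

Now take $b=\lceil\max\{m,100t^2\}\rceil$ and add $b$ voters to the first $r$. Let $\Delta=\max(x+L^{(r+b)})-\max(x+L^{(r)})$. By (3),
$$\mathbb E\Delta\ge0.2\sqrt b\,\Pr\big(\operatorname{gap}(x+L^{(r)})\le t\big).$$
Let $w$ maximize $x+L^{(r+b)}$, with ties broken in a fixed order. Then $\Delta\le L_w^{(r+b)}-L_w^{(r)}$. As $w$ is a symmetric function of the $r+b$ rankings, all voters give $w$ the same expected score. Hence $\mathbb E\Delta\le(b/r)\mathbb EL_w^{(r)}\le bG_r/r$. Finally, $\sqrt b\le10(t+\sqrt m)$. ∎

**Lemma 4.** *Let $n\ge4$ and $\Phi_a=\bar\Phi+L_a(\mathbf s)+Q_a+R_a$, where $Q_a=\sum_{i<i'}h(\sigma_i(a),\sigma_{i'}(a))$. Let $Q^T$ be this sum restricted to $i,i'\in T$. If $\mathbb E|Q^T|_\infty^2\le q^2$ for every $T$, then*
$$\mathbb E\max_a\Phi_a-\mathbb E\Phi_{f_{\mathbf s}}\le C(q^2+q\sqrt m)\,G_n/n+2\,\mathbb E|R|_\infty,$$
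*where $C$ is an absolute constant.*

*Proof.* Let $w$ be the winner of $f_{\mathbf s}$, write $L=L(\mathbf s)$, and set $H(z)=\max_a(L_a+z_a)-L_w-z_w$. The left side is at most $\mathbb EH(Q)+2\mathbb E|R|_\infty$. The function $H$ is convex, and
$$H(z)\le2|z|_\infty\mathbf 1\{\operatorname{gap}(L)\le2|z|_\infty\}.$$
The vector $Q$ is the average of $\kappa Q^T$ over the sets $T$ of size $\lfloor n/2\rfloor$, where $\kappa=\binom n2/\binom{\lfloor n/2\rfloor}2\le10$. By convexity it suffices to bound $\mathbb EH(\kappa Q^T)$ for one such $T$.

Conditioning on the voters in $T$ fixes $Q^T$. Lemma 3, applied to the remaining voters, bounds the conditional expectation by $C|Q^T|_\infty(|Q^T|_\infty+\sqrt m)G_n/n$. Take expectations. ∎

For fixed $m$ we also use the central limit theorem, as in [2]. The matrix with entries $n^{-1/2}(|\{i:\sigma_i(a)=k\}|-n/m)$ converges in distribution to a Gaussian matrix $Z$. The support of $Z$ is the space of matrices with zero row and column sums, since differences of permutation matrices span that space.

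For centered $x,y$, the covariance of $(Zx)_a$ and $(Zy)_b$ is $\langle x,y\rangle$ if $a=b$, and $-\langle x,y\rangle/(m-1)$ otherwise. So $Zx$ almost surely has distinct entries when $x\ne0$. If $\zeta^{(n)}$ is centered and $\sqrt n\,\zeta^{(n)}\to x$, then expanding the logarithm gives, jointly with the convergence to $Z$,
$$P_a(\zeta^{(n)})\Rightarrow\exp\big((Zx)_a-\|x\|^2/2\big),\qquad\mathbb EP_a(\zeta^{(n)})^2=(1+\|\zeta^{(n)}\|^2)^n=O(1).\tag{4}$$

**Lemma 5.** *Fix $m$. Suppose that nonzero centered vectors $\mathbf s^{(n)}$ satisfy*
$$\mathbb E|\Phi-\bar\Phi-L(\mathbf s^{(n)})|_\infty=o(\sqrt n\,\|\mathbf s^{(n)}\|).\tag{5}$$
*Then $\mathbb E\max_a\Phi_a-\bar\Phi\sim g_m\sqrt n\,\|\mathbf s^{(n)}\|$ for a constant $g_m>0$. For any nonconstant vectors $\mathbf r^{(n)}$,*
$$\rho_n(f_{\mathbf r^{(n)}})=1-\operatorname{corr}(\mathbf r^{(n)},\mathbf s^{(n)})+o(1).$$

*Proof.* Center and normalize both vectors, and pass to a subsequence on which they converge to $\mathbf r$ and $\mathbf s$. Divide gains over $\bar\Phi$ by $\sqrt n\|\mathbf s^{(n)}\|$. By (5) and boundedness of second moments, the optimal gain tends to $g_m=\mathbb E\max Z\mathbf s$, which is the same for all centered unit vectors. The gain of $f_{\mathbf r^{(n)}}$ tends to $\mathbb E(Z\mathbf s)_{\arg\max Z\mathbf r}$. This equals $\langle\mathbf r,\mathbf s\rangle g_m$, because $Z\mathbf s-\langle\mathbf r,\mathbf s\rangle Z\mathbf r$ has mean zero and is independent of $Z\mathbf r$. ∎

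### A.2 Expanding Expected Welfare

Let $p$ be finite and nonzero. Put $\beta=1/p$, $Y=U^p$ and $Y_k=U_{(k)}^p$. Let $S_r$ be a sum of $r$ independent copies of $Y$. Scaling welfare does not change $\rho_n$, so we take $W(a)=(\sum_iu_i(a)^p)^\beta$. For $y,\lambda>0$ define
$$\xi_y(k)=\Pr(Y_k>y)-\Pr(Y>y),\qquad\nu_k(y)=|\xi_y(k)-\xi_y(k+1)|,$$
$$\varphi_k(\lambda)=\mathbb Ee^{-\lambda Y_k},\qquad\varphi(\lambda)=\mathbb Ee^{-\lambda Y},\qquad\zeta_\lambda(k)=\frac{\varphi_k(\lambda)}{\varphi(\lambda)}-1.$$
The vectors $\xi_y$ and $\zeta_\lambda$ are centered, and $\zeta_\lambda=-(\lambda/\varphi)\int_0^\infty e^{-\lambda y}\xi_y\,dy$.

**Lemma 6.** *If $\bar\Phi<\infty$, then $\Phi_a=\bar\Phi+\sum_{j=1}^nH_{j,a}$. Here $H_{j,a}=\sum_{i_1<\dots<i_j}h_j(\sigma_{i_1}(a),\dots,\sigma_{i_j}(a))$, with*
$$h_j(k_1,\dots,k_j)=\beta(\beta-1)\cdots(\beta-j+1)\int_{(0,\infty)^j}\mathbb E\Big(S_{n-j}+\sum_ly_l\Big)^{\beta-j}\prod_l\xi_{y_l}(k_l)\,dy.\tag{6}$$
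*The vector $h_1$ equals $\mathbf v^{(n)}-\bar\Phi$. For every positive integer $J>\beta$,*
$$\sum_{j\ge J}H_{j,a}=\frac1{\Gamma(-\beta)}\int_0^\infty\lambda^{-\beta-1}\varphi(\lambda)^nP_a^{\ge J}(\zeta_\lambda)\,d\lambda,\tag{7}$$
*where $1/\Gamma(-\beta)=0$ if $\beta$ is a positive integer.*

*Proof.* Let $\mu_k$ and $\mu$ be the laws of $Y_k$ and $Y$. Expand $\bigotimes_i(\mu+(\mu_{\sigma_i(a)}-\mu))$. This gives the decomposition, with $h_j$ equal to the integral of $\mathbb E(S_{n-j}+\sum_ly_l)^\beta$ against $\bigotimes_l(\mu_{k_l}-\mu)$. All terms are finite because $\mu_k\le m\mu$.

Thus $h_j$ is the expected mixed difference of $(S_{n-j}+\sum_ly_l)^\beta$ over a random box, whose $l$-th side runs from a copy of $Y$ to a copy of $Y_{k_l}$. Write this difference as the integral of the mixed derivative over the box. The derivative has constant sign, so the integral of its absolute value has finite mean. Fubini's theorem gives (6).

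For $j>\beta$, substitute $x^{\beta-j}=\Gamma(j-\beta)^{-1}\int_0^\infty\lambda^{j-\beta-1}e^{-\lambda x}d\lambda$ into (6). This yields $h_j=\Gamma(-\beta)^{-1}\int\lambda^{-\beta-1}\varphi^n\prod_l\zeta_\lambda(k_l)\,d\lambda$. Summing gives (7). ∎

We measure the monotone vectors $\xi_y$ by a linear functional, since this commutes with integration. Let $e^{(k)}$ be the centered version of the vector with $k$ ones followed by zeros. Put
$$w_k=\|e^{(k)}\|=\sqrt{k(m-k)}/m,\qquad\omega_k=m(w_k-w_{k-1}).$$
Then $\omega$ is centered and $\langle e^{(k)},\omega\rangle=w_k$. We have $\omega_{m+1-k}=-\omega_k$, and for $k\le(m+1)/2$,
$$0\le\omega_k\le\sqrt m\,(\sqrt k-\sqrt{k-1})\le\sqrt{m/k}.$$
Hence $|\omega_k|\le\sqrt m$ and $\|\omega\|^2\le2\ell$.

Note that $\xi_y=\operatorname{sgn}(p)\sum_k\nu_k(y)e^{(k)}$. Writing a hat for the Laplace transform, define
$$\tau(y)=\sum_kw_k\nu_k(y)=\operatorname{sgn}(p)\langle\xi_y,\omega\rangle,\qquad\chi(\lambda)=\frac{\lambda\hat\tau(\lambda)}{\varphi(\lambda)}=-\operatorname{sgn}(p)\frac{\frac1m\sum_k\omega_k\varphi_k(\lambda)}{\varphi(\lambda)}.$$
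The triangle inequality and the bound on $\omega_k$ give
$$\|\xi_y\|\le\tau(y)\le\sqrt m\Pr(Y>y),\qquad\|\zeta_\lambda\|\le\chi\le\sqrt m,\qquad|\chi'|\le2\sqrt m\,|\varphi'|/\varphi.\tag{8}$$
The last bound uses that the $\varphi_k'$ are all negative and average to $\varphi'$. Finally, let
$$M_j=\int_{(0,\infty)^j}\mathbb E\Big(S_{n-j}+\sum_ly_l\Big)^{\beta-j}\prod_l\tau(y_l)\,dy.$$
By (6) and the substitution used above,
$$0<|\beta|M_1=\langle h_1,\omega\rangle\le\sqrt{2\ell}\,\|h_1\|,\qquad\Gamma(j-\beta)M_j=\int_0^\infty\lambda^{-\beta-1}\varphi^n\chi^j\,d\lambda\quad(j>\beta).\tag{9}$$

### A.3 Positive Exponents

In this section $p>0$, and constants depend only on $p$. Let $d=\lfloor\beta\rfloor+1$, $J=\max\{3,d\}$ and $\theta=n/(2\sqrt m)$. The next lemma is what makes Theorem 1 uniform in $D$.

**Lemma 7.** *For $n\ge2J$ and $j\le J$ we have $M_j\le C\theta^{1-j}M_1$. Moreover,*
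$$\int_0^\infty\lambda^{-\beta-1}\varphi^n\chi^Je^{\theta\chi/4}\,d\lambda\le C\theta^{1-J}M_1.$$

*Proof.* **Step 1: orders $2\le j\le d$.** These occur only when $\beta\ge1$. At the cost of a factor $j$, restrict the integral $M_j$ to the region where $y=y_1$ is the largest variable. There $S_{n-j}+\sum_ly_l$ is within a factor $j$ of $S_{n-j}+y$. By (8), $\int_0^y\tau\le\sqrt m\,\mathbb E\min(Y,y)$. Writing $i=j-1$ and $r=n-j$, we get
$$M_j\le C\int_0^\infty\tau(y)\big(\sqrt m\,\mathbb E\min(Y,y)\big)^i\,\mathbb E(S_r+y)^{\beta-1-i}\,dy.$$
A nondecreasing and a nonincreasing function of $S_r$ are nonpositively correlated. So the last expectation is at most $\mathbb E(S_{n-1}+y)^{\beta-1}\,\mathbb E(S_r+y)^{-i}$.

Let $T_1,T_2,\dots$ be independent copies of $\min(Y,y)$. Since $T_l\le y$,
$$(\mathbb ET_1)^i\,\mathbb E(S_r+y)^{-i}\le\mathbb E\frac{T_{r+1}\cdots T_{r+i}}{(T_1+\dots+T_r+y)^i}\le i^i\,\mathbb E\frac{T_{r+1}\cdots T_{r+i}}{(T_1+\dots+T_{r+i})^i}\le\frac{i^i}{r^i}.$$
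The last step is by symmetry, as the corresponding fractions for all ordered $i$-tuples of distinct indices sum to at most 1. Since $r\ge n/2$, we obtain $M_j\le C\theta^{1-j}M_1$.

**Step 2: an exponential moment.** Let $u=\varphi^n\chi^d$. The function $u(\lambda)/\lambda^d=\varphi^{n-d}\hat\tau^d$ is nonincreasing, so
$$u(\lambda_0)\le d\int_0^{\lambda}u(t)\,\frac{dt}t\qquad\text{for all }\lambda_0\le\lambda.\tag{10}$$
By (8), $\theta|\chi'|\le n|\varphi'|/\varphi$. Hence $\varphi^ne^{\theta\chi}$ is nonincreasing.

Suppose $\theta\chi(\lambda)>1$. Since $\chi$ is continuous and $\chi(0+)=0$, some $\lambda_0<\lambda$ has $\theta\chi(\lambda_0)=1$. Then
$$u(\lambda)e^{\theta\chi(\lambda)/2}\le C\theta^{-d}\varphi(\lambda)^ne^{\theta\chi(\lambda)}\le Ce\,\theta^{-d}\varphi(\lambda_0)^n=Ce\,u(\lambda_0).$$
If $\theta\chi(\lambda)\le1$, the resulting bound holds with $\lambda_0=\lambda$. In both cases (10) gives $u(\lambda)e^{\theta\chi(\lambda)/2}\le C\int_0^\lambda u(t)\,dt/t$. Integrate against $\lambda^{-\beta-1}$, using $\beta>0$, (9) and Step 1:
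$$\int_0^\infty\lambda^{-\beta-1}\varphi^n\chi^de^{\theta\chi/2}\,d\lambda\le\frac C\beta\int_0^\infty t^{-\beta-1}u(t)\,dt\le C\theta^{1-d}M_1.$$
For $d\le j\le J$ we have $\chi^{j-d}\le C\theta^{d-j}e^{\theta\chi/4}$. Together with (9), this gives the remaining claims. ∎

*Proof of Theorem 1.* Lemma 1 gives $\rho_n\le1$, so we may assume $n\ge C_0m\ell^3$ for a large constant $C_0$. Rescale utilities so that $\mathbf s=h_1$ has norm 1. Then $M_1\le C\sqrt\ell$ by (9). Put $\varepsilon=\sqrt{m\ell/n}$, so that $\sqrt{n\ell}/\theta=2\varepsilon$.

Let $2\le j<J$, and let $H_j^T$ be $H_j$ restricted to the voters in $T$. By (6), Minkowski's inequality, Lemma 2(a) and Lemma 7,
$$\big(\mathbb E|H_j^T|_\infty^2\big)^{1/2}\le C(n\ell)^{j/2}M_j\le C\sqrt n\,\ell\,\varepsilon^{j-1}.$$

For the higher orders, apply Lemma 2(b) with $t=\sqrt{n\ell}\,\chi(\lambda)$. If $t>1/4$, then $\theta\chi/4>1/(32\varepsilon)\ge\ell$, so $m\le e^{\theta\chi/4}$. Thus $\mathbb E|P^{\ge J}(\zeta_\lambda)|_\infty\le Ct^Je^{\theta\chi/4}$ for every $\lambda$. By (7) and Lemma 7,
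$$\mathbb E\Big|\sum_{j\ge J}H_j\Big|_\infty\le C(n\ell)^{J/2}\theta^{1-J}M_1\le C\sqrt n\,\ell\,\varepsilon^{J-1}.$$

So Lemma 4 applies to $Q=H_2$ and $R=\sum_{j\ge3}H_j$, with
$$q=C\sqrt{m\ell^3},\qquad\mathbb E|R|_\infty\le Cm\ell^2/\sqrt n.\tag{11}$$
For large $C_0$, both quantities are at most $0.1\sqrt n\le G_n/3$. The denominator of $\rho_n$ is then at least $G_n-q-\mathbb E|R|_\infty\ge G_n/3$. Therefore
$$\rho_n(f_{\mathbf v^{(n)}})\le C\,\frac{q^2+q\sqrt m}n+C\,\frac{\mathbb E|R|_\infty}{\sqrt n}\le C\,\frac{m\ell^3}n.$$
Finally, $\ell\le3\log m$. ∎

### A.4 Negative Exponents

In this section and the next, constants may depend on $p$, $m$ and $D$. We fix $n_0$ such that expected welfare is finite for $n\ge n_0$. For $\beta<1$, let $\pi_n$ be the probability measure on $(0,\infty)$ with density $\lambda^{-\beta-1}\varphi^n\chi/I_n$. By (9), the normalizing constant is $I_n=\Gamma(1-\beta)M_1\le C\|h_1\|$.

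*Proof of Theorem 2.* Put $\alpha=-\beta>0$. By (7) with $J=2$ and Lemma 2(b),
$$\mathbb E|\Phi-\bar\Phi-L(h_1)|_\infty\le C\sqrt n\,\|h_1\|\int\min\{1,\sqrt n\,\chi\}\,d\pi_n.$$
We show that the integral tends to 0. This gives (5), and Lemma 5 then finishes the proof. By (8), $\chi\le\sqrt m(1-\varphi)/\varphi$. So it suffices to show that $\pi_n(1-\varphi>\varepsilon/\sqrt n)\to0$ for each $\varepsilon>0$.

By (F), $\int\lambda^{\alpha-1}\varphi^{n_0}d\lambda=\Gamma(\alpha)\mathbb ES_{n_0}^{-\alpha}$ is finite. As $\chi\le\sqrt m$,
$$I_n\,\pi_n(1-\varphi>\varepsilon/\sqrt n)\le C(1-\varepsilon/\sqrt n)^{n-n_0}=O(e^{-\varepsilon\sqrt n}).$$
By (T), $1-\varphi(\lambda)\le\sqrt\lambda+\Pr(Y>\lambda^{-1/2})=o(1/\log(1/\lambda))$ as $\lambda\to0$. Take $\lambda_n=\exp(-\varepsilon\sqrt n/(2\alpha+2))$, so that $\varphi(\lambda_n)^n=e^{-o(\sqrt n)}$. Then
$$I_n\ge\int_0^{\lambda_n}\lambda^\alpha\varphi^{n-1}\hat\tau\,d\lambda\ge\hat\tau(1)\,\varphi(\lambda_n)^n\,\frac{\lambda_n^{\alpha+1}}{\alpha+1}=e^{-\varepsilon\sqrt n/2-o(\sqrt n)}.$$
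Dividing the two bounds proves the claim. ∎

### A.5 Fixed Score Vectors

We call the differences $s_k-s_{k+1}$ the *drops* of $\mathbf s$. They determine the centered version of $\mathbf s$.

*Proof of Theorem 3(a).* First let $p\ne0$, so that $\mathbb EY<\infty$. Condition (5) holds with $\mathbf s^{(n)}=h_1$. For $p>0$ this follows from (11). For $p<0$ it follows from the proof of Theorem 2, since Markov's inequality gives (T).

The drops of $\mathbf s^*(p)$ are $|\beta|\int\nu_k$, and those of $h_1$ are
$$\delta_k=|\beta|\int_0^\infty\mathbb E(S_{n-1}+y)^{\beta-1}\nu_k(y)\,dy.$$
By Lemma 5, it suffices to show that the two become proportional in the limit.

If $\beta\ge1$, then $\mathbb E(S_n/n)^\beta\le\mathbb EY^\beta=\mathbb EU<\infty$. By the law of large numbers and uniform integrability, $n^{1-\beta}\mathbb E(S_{n-1}+y)^{\beta-1}\to(\mathbb EY)^{\beta-1}$. This quantity is at most $C(1+y^{\beta-1})$, which is integrable against $\nu_k(y)\le m\Pr(Y>y)$. Dominated convergence gives the claim.

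If $\beta<1$, then $\delta_k=|\beta|M_1\int(\hat\nu_k/\hat\tau)\,d\pi_n$. The integrand is at most $1/w_k$, and it tends to $\int\nu_k/\int\tau$ as $\lambda\to0$. Also $d\pi_n\propto\varphi^{n-n_0}d\pi_{n_0}$, where $\varphi$ is strictly decreasing and $\pi_{n_0}$ has positive density. So $\pi_n$ concentrates at 0, which gives the claim.

Now let $p=0$. As observed in [2], expected welfare factorizes:
$$\Phi_a=\bar\Phi\,P_a(\zeta^{(n)}),\qquad1+\zeta^{(n)}_k=\mathbb EU_{(k)}^{1/n}\big/\mathbb EU^{1/n}.\tag{12}$$
Since $n(U^{1/n}-1)\downarrow\log U$, monotone convergence and (F) show that $n\zeta^{(n)}$ tends to the centered version of $\mathbf s^*(0)$. In particular $\sqrt n\|\zeta^{(n)}\|\to0$. Lemma 2(b) with $J=2$ gives (5), and Lemma 5 applies. ∎

In part (b), condition (5) may fail. We instead write welfare as a mixture of products and treat each product separately. Fix a centered unit vector $\mathbf s$ and a sign $\eta\in\{\pm1\}$. For centered $\zeta$ with entries at least $-1$, define
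$$\operatorname{gain}(\zeta)=\eta\big(\mathbb EP_{f_{\mathbf s}}(\zeta)-1\big),\qquad\operatorname{loss}(\zeta)=\mathbb E\big[\max_a\eta P_a(\zeta)-\eta P_{f_{\mathbf s}}(\zeta)\big]\le m.$$

**Lemma 8.** *For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $n\ge1/\delta$, $0<\|\zeta\|\le\delta$ and $\operatorname{corr}(\eta\zeta,\mathbf s)\ge1-\delta$, then $\operatorname{gain}(\zeta)\ge\|\zeta\|$ and $\operatorname{loss}(\zeta)\le\varepsilon\operatorname{gain}(\zeta)$.*

*Proof.* Otherwise there is a sequence of counterexamples with $n\to\infty$, $\zeta\to0$ and $\eta\zeta/\|\zeta\|\to\mathbf s$. We may assume that $\sqrt n\|\zeta\|$ has a limit $t\in[0,\infty]$.

If $t=0$, Lemmas 2(b) and 5 apply to $\eta P(\zeta)$. They give $\operatorname{gain}\sim g_m\sqrt n\|\zeta\|$ and $\operatorname{loss}=o(\operatorname{gain})$.

If $0<t<\infty$, then by (4) $\eta P_a$ converges to $\eta\exp(\eta t(Z\mathbf s)_a-t^2/2)$, with bounded second moments. This limit is strictly increasing in $(Z\mathbf s)_a$. So the loss tends to 0 and the gain has a positive limit.

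If $t=\infty$, let $\Pr_a$ be the law on profiles with density $P_a(\zeta)$. Under $\Pr_a$ the rankings are still i.i.d. The score margin of $a$ over another alternative has mean $n\frac m{m-1}\langle\mathbf s,\zeta\rangle$ and variance $O(n)$. By Chebyshev's inequality, $\Pr_a(f_{\mathbf s}=a)$ tends to 1 if $\eta=1$, and to 0 if $\eta=-1$. Every rule $f$ has $\mathbb EP_f=\sum_a\Pr_a(f=a)\in[0,m]$, and $f_{\mathbf s}$ approaches the better endpoint. So the loss tends to 0, and the gain tends to $m-1$ or 1.

Each case is a contradiction. ∎

*Proof of Theorem 3(b).* If $p>0$, let $k^*=1$ and $\eta=-1$. If $p\le0$, let $k^*=m-1$ and $\eta=1$. Take $\mathbf s=e^{(k^*)}/w_{k^*}$, which is plurality or veto. Under A1⁺,
$$b_k(x):=\Pr(U_{(k+1)}\le x<U_{(k)})=\binom mk(1-F(x))^kF(x)^{m-k}.$$
As $F(x)\to1$, we have $b_1\sim m(1-F)$ and every other $b_k$ is $o(b_1)$. As $F(x)\to0$, we have $b_{m-1}\sim mF$ and every other $b_k$ is $o(b_{m-1})$.

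**The case $p=0$.** By (F), $\mathbb EU^{1/n_0}<\infty$. So $\zeta^{(n)}\to0$ in (12), and $\mathbb E|\log U|=\infty$ forces $\int_0^1F(x)\,dx/x=\infty$. The drops of $\zeta^{(n)}$ are proportional to $\int_0^\infty x^{1/n-1}b_k(x)\,dx$. For $k=m-1$ this integral tends to infinity. For every $k$ and $x_0>0$, its part over $x\ge x_0$ stays bounded. Hence drop $m-1$ dominates all others, $\operatorname{corr}(\zeta^{(n)},\mathbf s)\to1$, and Lemma 8 applies.

**The other cases.** By (F), $\mathbf s^*(p)$ is defined for $0<p\le1$, so we have $p<0$ or $p>1$. We claim that
$$\Phi_a-\bar\Phi=\eta\int\varphi(x)^n\big(P_a(\zeta_x)-1\big)\,d\mu(x)$$
for a positive measure $\mu$ not depending on $n$, where $\operatorname{corr}(\eta\zeta_x,\mathbf s)\to1$ as $\varphi(x)\to1$.

- For finite $p$ this is (7) with $J=1$. The drops of $\eta\zeta_\lambda$ are proportional to $\hat\nu_k(\lambda)$, and $\nu_k(y)=b_k(y^\beta)$. As $y\to\infty$ we have $\nu_{k^*}(y)\sim m\Pr(Y>y)$, and $\nu_k=o(\nu_{k^*})$ for $k\ne k^*$. Since $\mathbb EY=\infty$, it follows that $\hat\nu_k=o(\hat\nu_{k^*})$ as $\lambda\to0$.
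- For $p=\pm\infty$, write $\Phi_a=\int_0^\infty\Pr(W(a)>x\mid\boldsymbol\sigma)\,dx$, and let $\mu$ be Lebesgue measure on $\{0<F<1\}$. For $p=-\infty$, take $\varphi=1-F$ and $1+\zeta_x(k)=\Pr(U_{(k)}>x)/\varphi$. For $p=\infty$, take $\varphi=F$ and $1+\zeta_x(k)=\Pr(U_{(k)}\le x)/\varphi$. The drops of $\eta\zeta_x$ are $b_k(x)/\varphi(x)$.

In all these cases $\zeta_x\ne0$, and $\zeta_x\to0$ as $\varphi(x)\to1$. The vector $\eta\zeta_x$ is nonincreasing, so $\operatorname{gain}(\zeta_x)\ge0$ by Lemma 1.

Given $\varepsilon$, choose $\gamma\in(0,1)$ so that Lemma 8 applies whenever $\varphi(x)>1-\gamma$ and $n$ is large. Let $\mathcal G=\mathbb E\Phi_{f_{\mathbf s}}-\bar\Phi=\int\varphi^n\operatorname{gain}(\zeta_x)\,d\mu$. The set $\{1-\gamma/2<\varphi<1\}$ has positive measure by continuity, so $\mathcal G\ge c(1-\gamma/2)^n$.

The integral $\int_{\varphi\le1-\gamma}\varphi^{n_0}d\mu$ is finite. For $p<0$ this follows from (F), and for $p>1$ the domain has finite measure. A maximum of integrals is at most the integral of the maximum, so
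$$\mathbb E\max_a\Phi_a-\mathbb E\Phi_{f_{\mathbf s}}\le\int\varphi^n\operatorname{loss}(\zeta_x)\,d\mu\le\varepsilon\mathcal G+O((1-\gamma)^n).$$
Thus $\limsup\rho_n(f_{\mathbf s})\le\varepsilon$. ∎

### A.6 The Lower Bound for Positive Exponents

A PSR compares two alternatives through the difference of their position counts. We build a distribution for which expected welfare has curved level sets, so that this difference is not enough.

*Proof of Theorem 4.* **Step 1: the distribution.** Let $\mu=n/m$. Each voter draws a uniform ranking and an independent $\Pi\sim\operatorname{Poisson}(\kappa/\mu)$, and sets
$$Y_1=\tfrac1n+\tfrac1\mu+M\Pi,\qquad Y_2=\tfrac1n+M\Pi,\qquad Y_k=\tfrac1n\quad(k\ge3).$$
The constants $M$ and $\kappa$ depend only on $p$ and are chosen below. To satisfy A2, add $\delta(m-k)$ to $Y_k$. As $\delta\to0$, this changes $\Phi$ by $o(1)$ on each of the finitely many profiles. So it suffices to analyze $\delta=0$.

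Let $N_a=(x,y)$ count the first and second places of $a$. With $g(u)=u^\beta$ and $H(u,w)=\mathbb Eg(u+M\operatorname{Poisson}(w))$,
$$\Phi_a=H\big(1+x/\mu,\ \kappa(x+y)/\mu\big).$$
Write $\Delta g(u)=g(u+M)-g(u)$. At $(u,w)=(2,0)$,
$$H_{uu}H_w^2-2H_{uw}H_uH_w+H_{ww}H_u^2=g''(\Delta g)^2-2g'\,\Delta g\,\Delta g'+(g')^2\Delta^2g.$$
As $M\to\infty$ this is $(g''(2)+o(1))M^{2\beta}$, and $g''(2)\ne0$ because $\beta\ne1$. Fix $M$ large and then $\kappa>0$ small, so that the left side is nonzero at $(2,2\kappa)$.

Rescale welfare so that $\Phi_a=\Psi(N_a)$ and $\gamma=\nabla\Psi(z_0)$ is a Euclidean unit vector, where $z_0=(\mu,\mu)$. Both entries of $\gamma$ are positive. The vector $\gamma$ and the matrix $\mathcal H=\mu\nabla^2\Psi(z_0)$ depend only on $p$. By the choice of $M$ and $\kappa$, a unit vector $e\perp\gamma$ has $e^\top\mathcal He\ne0$.

Choose constants $K$, then $t_0\ge K$, then $C_1$, each large in terms of $p$ and the earlier ones. Let $t^2=2\log m+t_0^2$. The hypothesis on $n$ lets us assume $\mu\ge C_1t^6$. For $|z-z_0|\le10t\sqrt\mu$ we have
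$$\Psi(z)=\Psi(z_0)+\gamma\cdot(z-z_0)+O(t^2),\quad\nabla\Psi(z)=\gamma+O(t/\sqrt\mu),\quad\mu\nabla^2\Psi(z)=\mathcal H+O(t/\sqrt\mu).\tag{13}$$

**Step 2: difficult pairs.** Define
$$\mathcal Z=\{z\in\mathbb Z^2:\ t\sqrt\mu\le\gamma\cdot(z-z_0)\le(t+1/t)\sqrt\mu,\ \ |e\cdot(z-z_0)|\le\sqrt\mu\},$$
$$\mathcal D(z)=\{d\in\mathbb Z^2:\ K\sqrt\mu\le|d|\le2K\sqrt\mu,\ \ |\nabla\Psi(z)\cdot d|\le2\}.$$
Comparison with area gives $|\mathcal Z|\ge\mu/t$. Rounding points on the line orthogonal to $\nabla\Psi(z)$ gives $|\mathcal D(z)|\ge\sqrt\mu$. Also $\mathcal D(z)=-\mathcal D(z)$.

Let $z\in\mathcal Z$ and $d\in\mathcal D(z)$. By (13), $|\gamma\cdot d|=O(Kt)$. Taylor's theorem then gives
$$\Psi(z\pm d)-\Psi(z)=\pm\nabla\Psi(z)\cdot d+\frac{|d|^2}{2\mu}\big(e^\top\mathcal He+O(t/\sqrt\mu)\big).$$
Since $K$ is large, these two differences have the same sign and absolute value at least 1.

Both $z$ and $z+d$ have squared distance at most $(t^2+O(K^2))\mu$ from $z_0$. Since $t_0$ is large, their coordinates lie in $(\mu,\mu+2t\sqrt\mu)$.

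For $a\ne b$, let $E(a,b,z,d)$ be the event that $N_a=z$, $N_b=z+d$, and every other alternative has strictly lower $\Phi$ than both $a$ and $b$. Steps 3 and 4 show that
$$\Pr(E(a,b,z,d))\ge c\,m^{-2}\mu^{-2}.\tag{14}$$
From here on, constants may depend on $K$ and $t_0$. Note that $t^2=O(m)$.

**Step 3: the counts of $a$ and $b$.** Let $X$ and $X'$ count the rankings that begin with $(a,b)$ and with $(b,a)$. Each has mean $\bar x=\mu/(m-1)$. By Chebyshev's inequality, with probability at least $1/2$ both are within $2\sqrt{\bar x}$ of $\bar x$. Condition on such values.

The other $n'=n-X-X'$ rankings fall into five classes: $a$ first, $a$ second, $b$ first, $b$ second, and neither in the top two. The first four have probability $1/(m+1)$ each, and the last has probability at least $1/5$. The event $\{N_a=z,N_b=z+d\}$ prescribes the class sizes $k_i=\bar k_i+\delta_i$, where $\bar k_i$ is the mean.

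For $i\le4$ we have $\bar k_i=\mu(1-O(1/m))\ge\mu/2$. Each such $\delta_i$ is within $O(\sqrt{\mu/m})$ of the corresponding coordinate of $z-z_0$ or $z+d-z_0$. Hence $\sum_{i\le4}\delta_i^2\le(2t^2+O(1))\mu$. For the last class, $\delta_5^2/\bar k_5=O(t^2/m)=O(1)$. Stirling's formula shows that these sizes have probability at least
$$c\sqrt{\frac{n'}{k_1\cdots k_5}}\,\exp\Big(-\sum_i\Big(\frac{\delta_i^2}{2\bar k_i}+\frac{|\delta_i|^3}{\bar k_i^2}\Big)\Big)\ge c'\mu^{-2}e^{-t^2}\ge c''m^{-2}\mu^{-2}.$$

**Step 4: the other alternatives.** Condition on any positions of $a$ and $b$ in all rankings that give $N_a=z$ and $N_b=z+d$. For another alternative $a'$, the vector $N_{a'}$ is a sum of independent vectors in $\{(0,0),(1,0),(0,1)\}$. Both coordinates of its mean lie in $[\mu-2t\sqrt\mu,\mu]$. So each coordinate of $N_{a'}$, and also $\gamma\cdot N_{a'}$, has variance at most $\mu$. By Bernstein's inequality, with probability at least $1-(e^3+4)e^{-t^2/2}$,
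$$\gamma\cdot(N_{a'}-z_0)\le(t-2/t)\sqrt\mu\qquad\text{and}\qquad|N_{a'}-z_0|\le10t\sqrt\mu.$$
As $me^{-t^2/2}=e^{-t_0^2/2}$ is small, this holds for all $a'$ with probability at least $1/2$. Since $\sqrt\mu/t\ge\sqrt{C_1}\,t^2$, (13) then puts every $\Psi(N_{a'})$ below $\Psi(z)$ and $\Psi(z+d)$. This proves (14).

**Step 5: every PSR errs.** Shift $\mathbf s$ so that $s_3,\dots,s_m$ have mean zero, and let $v$ be their mean square. Condition on the top two entries of all rankings, within $E(a,b,z,d)$. The score of $b$ minus that of $a$ is $(s_1,s_2)\cdot d+\Xi$, where $\Xi$ is a sum of independent centered terms bounded by $2\sqrt{mv}$.

At least $n/4\ge m$ rankings have $a$ outside the top two, and each contributes variance at least $v$. Hence $\mathbb E\Xi^4\le7(\mathbb E\Xi^2)^2$. By (1), either $\Xi=0$ or $\Xi$ takes each sign with probability at least $1/28$.

By Step 2, the same one of $a,b$ is better for $d$ and for $-d$. For at least one of these two choices, the term $(s_1,s_2)\cdot d$ does not favor it. The rule then misses the best alternative with conditional probability at least $1/28$, and loses at least 1. Each profile lies in at most two of the events $E$. By (14),
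$$\mathbb E\max_a\Phi_a-\mathbb E\Phi_{f_{\mathbf s}}\ge c\,m^2\cdot\frac\mu t\cdot\sqrt\mu\cdot m^{-2}\mu^{-2}=\frac c{t\sqrt\mu}.$$

It remains to bound the denominator of $\rho_n$. On the nonnegative quadrant, $|\nabla\Psi(z)|\le C(1+|z-z_0|/\mu)^\beta$. By (2), applied to centered indicators of single positions, each fixed $L^r$ norm of $\max_a|N_a-z_0|$ is $O(\sqrt{\mu\ell})$. So the denominator is at most $2\mathbb E\max_a|\Psi(N_a)-\Psi(z_0)|\le Ct\sqrt\mu$. Therefore $\rho_n(f_{\mathbf s})\ge c/(t^2\mu)\ge c_p\,m/(n\log m)$. ∎

### A.7 Failure at the Tail Threshold

*Proof of Theorem 5.* Let $\alpha=-1/p$. We specify a distribution by the law of $Y_1<\dots<Y_m$, assigned according to a uniform ranking. All values will be at least 1, so the utilities $Y^{-\alpha}$ lie in $(0,1]$.

**Step 1: one scale.** Let $D_0$ be any such distribution with finite support, and let $\mu_0$ be the mean of $Y$ under it. Put $q=n^{-1/2}$. Let $D_0[n]$ draw
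$$(1,\dots,m-1,b_1)\quad\text{or}\quad(1,\dots,m-2,b_2,b_2+1)$$
with probability $q$ each, and draw from $D_0$ otherwise. Here $b_1=e^{2\sqrt n/\alpha}$. We define $b_2$, together with $c_1,c_2,c_*$, by
$$c_1=(2b_2\sqrt n/m)^{-\alpha},\qquad c_2=(n\mu_0)^{-\alpha},\qquad c_*=c_1(1-q/m)^n=c_2(1-3q/m)^n.$$
Then $\log b_2\sim2\sqrt n/(\alpha m)$. For large $n$, the value $b_2$ exceeds $m$ and all values of $D_0$, and $b_2+1<b_1$.

Fix $a$ and let $S=\sum_iu_i(a)^p$. Let $I_1$ indicate that no summand equals $b_1$. Let $I_2$ indicate that no summand equals $b_1$, $b_2$ or $b_2+1$. Thus $c_1\mathbb EI_1=c_2\mathbb EI_2=c_*$. We claim that
$$\mathbb E|S^{-\alpha}-c_1I_1-c_2I_2|=o(c_*).$$
There are three cases.

- If $I_1=0$, then $S^{-\alpha}\le e^{-2\sqrt n}=o(c_*)$, since $m\ge3$.
- Given $I_2=1$, the summands are i.i.d., bounded and at least 1, with mean tending to $\mu_0$. So $S^{-\alpha}/c_2\to1$ in conditional mean. Also $c_1/c_2\to0$.
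- Given $I_1=1$, the number $T$ of summands in $\{b_2,b_2+1\}$ is binomial with mean $\bar T\sim2\sqrt n/m$, and $S=b_2T+O(n)$. On $T\ge1$ we have $S^{-\alpha}/c_1=(1+o(1))(\bar T/T)^\alpha$. Now $T/\bar T\to1$ in probability, and $\Pr(T<\bar T/2)\le e^{-\bar T/8}$ by the Chernoff bound. So $|S^{-\alpha}/c_1-1|\mathbf 1\{T\ge1\}$ tends to 0 in conditional mean.

This proves the claim. The ratios $\mathbb E[I_j\mid\boldsymbol\sigma]/\mathbb EI_j$ have the form $P_a(\zeta)$. For $j=1$ and $j=2$, the vector $\sqrt n\,\zeta$ tends to the centered version of $(0,\dots,0,-1)$ and $(0,\dots,0,-1,-2)$, respectively. Let $Z_a$ be row $a$ of $Z$. By (4), $\Phi_a/c_*$ converges to $\Lambda(Z_a)$, jointly with the convergence to $Z$ and with uniform integrability, where
$$\Lambda(z)=\kappa_1e^{-z_m}+\kappa_2e^{-z_{m-1}-2z_m}.$$
The constants $\kappa_1,\kappa_2>0$ depend only on $m$.

**Step 2: no PSR maximizes $\Lambda$.** Fix a centered unit vector $\mathbf s$. Since $m\ge3$, there is a centered $z$ with $z_{m-1}=z_m=-1$. The function $\Lambda$ is strictly convex and decreasing in its last two coordinates. Choose a small centered $d$ with $(d_{m-1},d_m)\ne0$ and $\nabla\Lambda(z)\cdot d=0$. Then $\Lambda(z\pm d)>\Lambda(z)$. After changing the sign of $d$ if necessary and subtracting a small multiple of $\mathbf s$, we have $\mathbf s\cdot d<0$ and $\Lambda(z+d)>\Lambda(z)$.

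Consider the matrix with rows $z$, $z+d$, and $m-2$ copies of $-(2z+d)/(m-2)$. Its second row uniquely maximizes $\Lambda$, but has a lower score than its first row. The matrix lies in the support of $Z$, and both properties persist nearby. Hence
$$\mathbb E\big[\max_a\Lambda(Z_a)-\Lambda(Z_{\arg\max Z\mathbf s})\big]>0.$$
This expression is continuous in $\mathbf s$ by dominated convergence, so it has a positive minimum over centered unit vectors.

Any sequence of centered unit vectors has a convergent subsequence, and constant vectors have relative loss 1. So there is $c>0$, depending only on $m$, such that $\inf_{\mathbf s}\rho_n(f_{\mathbf s})\ge2c$ under $D_0[n]$ for all sufficiently large $n$.

**Step 3: infinitely many scales.** Define $D_j=D_{j-1}[n_j]$, where $n_j\ge4n_{j-1}$ is large enough for Step 2. These distributions converge in total variation to some $D$ satisfying A1 and A2, at distance at most $4n_{j+1}^{-1/2}$ from $D_j$.

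Unscaled welfare lies in $(0,1]$. So with $n_j$ voters, replacing $D_j$ by $D$ changes the expected welfare of any rule by at most $4n_jn_{j+1}^{-1/2}$. We take $n_{j+1}$ so large that $\inf_{\mathbf s}\rho_{n_j}(f_{\mathbf s})\ge c$ still holds under $D$.

Finally, let $B_j=e^{2\sqrt{n_j}/\alpha}$, the largest value of $Y$ under $D_j$. For $j\ge2$ and $B_{j-1}<y\le B_j$,
$$\Pr\nolimits_D(Y\ge y)\le4n_j^{-1/2}=\frac8{\alpha\log B_j}\le\frac8{\alpha\log y}.$$
Since $U=Y^{-\alpha}$, this gives $\Pr(U\le x)=O(1/\log(1/x))$. ∎
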